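\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\hf}{\tfrac12}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\title{Exact Thermodynamics of Deep Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Winer and Hanin proposed freezing the weights of a random multi-layer perceptron (MLP) and treating its output as a Hamiltonian on its inputs. They studied this model with the replica trick. We compute its thermodynamics rigorously. For every depth, every Lipschitz activation and arbitrary proportional widths, the free energy converges at all temperatures, and so does the entropy of the inputs below a given energy. Both limits are given by a Parisi-type formula, with one neuron law and one pair of overlap paths per layer, that allows any amount of replica symmetry breaking. Formulas of this kind were known for a single nonlinear layer. We then send the depth to infinity for shaped $\tanh$-like activations. There we find the entropy in closed form and prove that extreme inputs are replica symmetric, as Winer and Hanin's numerics suggested, with an explicit overlap at every depth.
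\end{abstract}

\section{Introduction}

Once its weights $\theta$ are fixed, a neural network is a function $H(x;\theta)$ of a high-dimensional input. Two common tasks probe the extremes of this function:
\begin{itemize}
\item[(i)] \textbf{Finding adversarial inputs.} One looks for a change in $x$ that moves the output as far as possible.
\item[(ii)] \textbf{Visualizing features.} One interprets a neuron through the inputs that drive it hardest.
\end{itemize}
The null model for both is an MLP of width $N$ at initialization. Winer and Hanin \cite{WH} studied its outputs of order $N$, which is $\sqrt N$ times their typical size, through the Gibbs measure $e^{-\beta H(x)-|x|^2/2}\,dx$. They were after the following
\[
\text{\underline{Question}: \textit{How many inputs produce a given extreme output, and how are they arranged?}}
\]
Their replica calculation yields an action in two matrices per layer. The action is neither convex nor concave, so its saddle point equations do not say which solution is the right one. Beyond one hidden layer we know of no earlier proof that the free energy of a nonlinear network even has a limit. Informally, our results are these:
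\begin{itemize}
\item \textbf{Any fixed depth} (Theorem \ref{thm:main}). The free energy is obtained by \emph{maximizing} over the law of the pre-activations in each layer, \emph{minimizing} over the overlaps of the activations, and \emph{maximizing} over the overlaps of the backward signals. The same functional gives the entropy at a prescribed energy, whether or not this entropy is concave. The theorem covers ReLU, $\tanh$ and $\sin$. The formula contains a ridge $\eps\downarrow0$, whose effect on the free energy is $O(\sqrt\eps)$.
\item \textbf{Infinite depth} (Theorem \ref{thm:shaped}). For shaped activations $\sigma(z)\approx z+\psi z^3/3L$ with $\psi<0$, the inputs with $H\le-\kappa N/\sqrt{|\psi|L}$ have Gaussian measure
\[
\exp\Big[-\frac NL\Big(\frac{\kappa^2}{2|\psi|\cos^2\kappa}+2\kappa\tan\kappa-\kappa^2+o(1)\Big)\Big],\qquad 0<\kappa<\frac\pi2 .
\]
Two independent such inputs make a deterministic, explicit angle in every layer.
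\end{itemize}

\section{Related Literature}

With one hidden layer the model is a perceptron. Formulas valid at all temperatures were recently proved for spherical and Ising perceptrons; see \cite{OAI}, \cite{CM26} and the references in the latter. They rely on the explicit structure of the set of inputs. In a deep network the role of that set is played by the image of the earlier layers, which is random and has neither product nor spherical structure. Multi-layer formulas are known in Bayes-optimal inference \cite{Gab,CX}, where replica symmetry holds automatically.

A second line of work concerns non-convex Gaussian spin glasses. Mourrat \cite{M} bounded their free energy by examining a contact point with a test function, and Chen and Mourrat \cite{CM23} showed that the cavity method \cite{ASS} produces a critical point. Chen, Issa and Mourrat \cite{CIM} matched the two bounds using convexity. Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM}, following \cite{BM}, discovered that fixing the empirical law of the spins makes $\E\log Z$ concave in the covariance. We borrow all of these ideas, along with Panchenko's ultrametricity and synchronization theorems \cite{Pbook,Pmulti} and his constrained cavity blocks \cite{Ppotts}.

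The output of an MLP is not a Gaussian process, so \cite{BCHIM} does not apply to the network. We show that it does apply to a single neuron, and build the network from there. The other new steps are an induction over layers, a cavity argument for overlaps that themselves depend on the weights, and the treatment of a few very large neurons.

Shaped networks have been analyzed at finitely many inputs \cite{LNR} and under Bayesian learning \cite{HZ,HJ}. Adversarial examples at initialization \cite{BBC} concern outputs of typical size.

\subsection*{Plan For the Rest of This Paper}
Section \ref{sec:action} defines the action, states the formula and analyzes one neuron. Section \ref{sec:types} proves the formula when the law of each layer is prescribed, and Section \ref{sec:thermo} removes that constraint. Section \ref{sec:shaped}, which can be read independently, treats infinite depth. The appendix collects the tools from spin glass theory.

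\section{The Action of a Multilayer Perceptron}\label{sec:action}

\subsection{Defining the Multilayer Perceptron}
Fix $L\ge1$, a Lipschitz function $\sigma$, and widths with $N_\ell/N\to a_\ell\in(0,\infty)$. Let $W^\ell\in\R^{N_\ell\times N_{\ell-1}}$ have iid $\mathcal N(0,1/N_{\ell-1})$ entries and let $w\in\R^{N_L}$ be standard Gaussian, all independent. Set
\[
z^0=h^0=x,\qquad z^\ell=W^\ell h^{\ell-1},\qquad h^\ell=\sigma(z^\ell),\qquad H(x)=w\cdot h^L,\qquad Z_\beta=\E_xe^{-\beta H(x)}.
\]
Here $\E_x$ and $P_x$ refer to a standard Gaussian input, while $\E$ averages the disorder.

For $0<\eps\le1$, the \emph{ridged} output $H^\eps$ is defined with $z^\ell=W^\ell h^{\ell-1}+\sqrt\eps\,\xi^\ell$, where $\xi$ is standard Gaussian and is integrated along with $x$. Write $\gamma_c$ for the $\mathcal N(0,cI)$ density. Put $\sigma_0=\mathrm{id}$, $\eps_0=1$, $W^0h^{-1}=0$, and $\sigma_\ell=\sigma$, $\eps_\ell=\eps$ for $\ell\ge1$. The ridged partition function is
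\[
Z^\eps_\beta=\int e^{\cE(z)}dz,\qquad \cE(z)=\sum_{\ell=0}^L\log\gamma_{\eps_\ell}(z^\ell-W^\ell h^{\ell-1})-\beta\,w\cdot h^L .
\]
Let $\Omega$ be the event that all weight matrices have norm at most $C_0$ and $|w|\le C_0\sqrt N$. It is convex. For large $C_0$ its complement has probability at most $e^{-cN}$ and contributes $o(1)$ to each expected logarithm below. On $\Omega$, and for $|z|^2,|h|^2\le BN$,
\begin{equation}\label{eq:lip}
\cE\text{ is $C(1+\beta)\sqrt N$-Lipschitz in $z$, in $h$, and in the standard Gaussians generating the weights,}
\end{equation}
where $C$ depends on $B$ and $\eps$. By Gaussian concentration, the logarithm of a sum or integral of $e^\cE$ over a fixed subset of this region has sub-Gaussian fluctuations of order $(1+\beta)\sqrt N$ on $\Omega$.

\subsection{The Action and the Main Formula}
A \emph{path} is a bounded, right-continuous, non-decreasing function $q:[0,1)\to[0,\infty)$. A \emph{step path} equals $q_j$ on $[\zeta_j,\zeta_{j+1})$, where $0=\zeta_0<\dots<\zeta_{k+1}=1$. For a function $X$ of independent \emph{marks} $\omega_0,\dots,\omega_k$, Parisi's recursion is
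\[
X_k=X,\qquad X_{j-1}=\zeta_j^{-1}\log\E_{\omega_j}e^{\zeta_jX_j},\qquad \cR[X]=\E X_0 .
\]
The map $\cR$ is monotone and convex, and $\E X\le\cR[X]\le\log\E e^X$. We write $Y^q=\sum_{j=0}^k\sqrt{q_j-q_{j-1}}\,g_j$, where $q_{-1}=0$ and the standard Gaussian $g_j$ is part of $\omega_j$. Different paths use independent Gaussians and a common set of breakpoints.

Let $\nu=(\nu_0,\dots,\nu_L)$ be laws on $\R$ with finite second moments. Put $r_\ell=\nu_\ell(\sigma_\ell^2)$ and $r_{-1}=0$. For step paths $q\le r_{\ell-1}$ and $p$, set $c=\eps_\ell+r_{\ell-1}-q_k$ and
\begin{align*}
\Phi_\ell(q,p,f)&=\cR\Big[\log\int\gamma_c(z-Y^q)\,e^{Y^p\sigma_\ell(z)-\frac12p_k\sigma_\ell(z)^2+f(z)}\,d\nu_\ell(z)\Big],\\
\Psi_\ell(q,p)&=\inf_{f\in L^1(\nu_\ell)}\{\Phi_\ell(q,p,f)-\nu_\ell(f)\}.
\end{align*}
With $q^{-1}\equiv0$ and $p^L\equiv\beta^2$, the action is
\[
\cA_\nu(\mathbf q,\mathbf p)=\sum_{\ell=0}^La_\ell\Psi_\ell(q^{\ell-1},p^\ell)+\frac12\sum_{\ell=0}^{L-1}a_\ell\int_0^1p^\ell q^\ell+\frac12a_L\beta^2r_L .
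\]
Finally, with $\Ent$ the differential entropy, let
\begin{equation}\label{eq:P}
\cG(\nu,\beta)=\inf_{\mathbf q}\,\sup_{\mathbf p}\,\cA_\nu(\mathbf q,\mathbf p),\qquad \cP_\eps(\nu,\beta)=\sum_{\ell=0}^La_\ell\Ent(\nu_\ell)+\cG(\nu,\beta).
\end{equation}
The extrema run over step paths $q^\ell\le r_\ell$ and $p^\ell$ for $0\le\ell<L$. In the language of \cite{WH}, $q^\ell$ and $p^\ell$ are the off-diagonal parts of $Q^{(\ell)}$ and $\Sigma^{(\ell)}$, and the ridge adds $\eps I$ to the covariance of each pre-activation. The laws $\nu_\ell$ are an additional order parameter.

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(i)] For every $\beta\ge0$, almost surely and in mean,
\[
\frac1N\log Z_\beta^\eps\to F_\eps(\beta):=\sup_\nu\cP_\eps(\nu,\beta),\qquad \frac1N\log Z_\beta\to F(\beta):=\lim_{\eps\downarrow0}F_\eps(\beta).
\]
Moreover $|F-F_\eps|\le C(\beta\sqrt\eps+\beta^2\eps)$, where $C$ depends only on the architecture.
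\item[(ii)] Let $\cS_\eps(E)=\sup_\nu\inf_{\beta\ge0}\{\cP_\eps(\nu,\beta)+\beta E\}$ and let $\cS=\liminf_{\eps\downarrow0}\cS_\eps$, a non-decreasing function with values in $[-\infty,0]$. At each of its continuity points, almost surely,
\[
\frac1N\log P_x(H\le NE)\to\cS(E)=\lim_{\eps\downarrow0}\cS_\eps(E).
\]
\end{itemize}
\end{theorem}

\subsection{Warmup: A Single Neuron}
The \emph{type} of a vector is the empirical law of its entries. For $t\in\R^n$, let $\Av_z$ average over the rearrangements $z$ of $t$. Using $n$ independent copies of each field, define
\[
\Psi_t(q,p)=\frac1n\cR\Big[\log\Av_z\gamma_c(z-Y^q)\,e^{Y^p\cdot\sigma_\ell(z)-\frac12p_k|\sigma_\ell(z)|^2}\Big].
\]
In the next lemma $\ell$ is fixed and $r=r_{\ell-1}$ is a free parameter.

\begin{lemma}\label{lem:neuron}
\begin{itemize}
\item[(a)] $\Psi_t$ and $\Psi_\ell$ are concave in $p$. They are Lipschitz in $(q,r,p)$ for the $L^1$ norm on paths, with a constant depending only on $\eps$, $\sigma$, and bounds on $r$ and on the second moment of the type or of $\nu_\ell$. In particular they extend to all paths.
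\item[(b)] $\Psi_\ell(q,p)$ is continuous in $\nu_\ell$ for the Wasserstein distance $W_2$.
\item[(c)] If $t\in\R^n$ has entries in a fixed finite set and its type tends to $\nu_\ell$, then $\Psi_t\to\Psi_\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
We turn the neuron into a planar spin $(z,\sigma_\ell(z))$ in a linear Gaussian field. Define $\Lambda_t(u,p)$ and $\Lambda_\ell(u,p)$ like $\Psi_t$ and $\Psi_\ell$, with $\gamma_c(z-Y^q)$ replaced by $\exp(Y^u\cdot z-\frac12u_k|z|^2)$. Put
\[
\lambda(\tau)=\eps_\ell+\int_0^1\big(r-\max(\tau,q(s))\big)ds,\qquad u(s)=\int_0^{q(s)}\frac{d\tau}{\lambda(\tau)^2},\qquad\lambda_j=\lambda(q_j).
\]
Then $\lambda_k=c$ and $\lambda_{j-1}=\lambda_j+\zeta_j(q_j-q_{j-1})$. For $y'\sim\mathcal N(y,q_j-q_{j-1})$ and any $G\ge0$, completing the square gives
\[
\E\,e^{-\zeta_jy'^2/2\lambda_j}G(y'/\lambda_j)=(\lambda_j/\lambda_{j-1})^{1/2}e^{-\zeta_jy^2/2\lambda_{j-1}}\,\E\,G\big(y/\lambda_{j-1}+\sqrt{u_j-u_{j-1}}\,g\big).
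\]
Apply this for $j=k,\dots,1$. Multiples of $z^2$ can be absorbed into $f$, and $|z|^2$ is constant on rearrangements. If $m_2$ is the second moment, we obtain in both cases
\begin{equation}\label{eq:planar}
\Psi(q,p)=\Lambda(u,p)-\hf\log(2\pi\eps_\ell)-\frac12\int_0^r\frac{d\tau}{\lambda}+\frac{m_2}2\Big(\int_0^r\frac{d\tau}{\lambda^2}-\frac1{\eps_\ell}\Big).
\end{equation}
Since $\lambda\ge\eps_\ell$, the path $u$ and the explicit terms are Lipschitz in $(q,r)$.

We use two results of \cite{BCHIM}, applied to these planar spins with no interaction and with the matrix path $\frac12\mathrm{diag}(u,p)$. First, $\Lambda_t$ is concave in $(u,p)$ (their Theorem 5.1). Second, $\Lambda_t\to\Lambda_\ell$ under the hypothesis of (c) (their Theorem 2.4 and Section 7). Also $\Lambda_t$ is Lipschitz by (C3) of the appendix. This proves (c), and (a) for $\Psi_t$.

For (b), let $Y=(Y^u,Y^p)$. For $\varphi\in L^2(\nu;\R^2)$ put
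\[
J(\nu,\varphi)=\inf_f\Big\{\cR\Big[\log\int e^{Y\cdot\varphi+f}d\nu\Big]-\nu(f)\Big\}.
\]
This is convex in $\varphi$. Jensen's inequality and the choice $f=-\frac12\Var(Y\cdot\varphi)$ give $0\le J\le C\|\varphi\|^2$. Hence $J(\nu,\cdot)$ is Lipschitz on bounded sets, uniformly in $\nu$. If $(z,z')$ is an optimal coupling of $\nu$ and $\nu'$, conditional Jensen gives $J(\nu',\varphi)\ge J(\nu,\E[\varphi(z')\mid z])$. For $\varphi=(z,\sigma_\ell(z))$, the right side is at least $J(\nu,\varphi)-CW_2(\nu,\nu')$. By symmetry $J$ is continuous in $\nu$. Since $\Lambda_\ell$ differs from $J$ by second moments, (b) follows. Part (a) for $\Psi_\ell$ follows from (b) and (c).
\end{proof}

\section{Networks With Prescribed Neuron Laws}\label{sec:types}

For $\mathbf t=(t^0,\dots,t^L)$ with $t^\ell\in\R^{N_\ell}$, let $Z(\mathbf t)=\Av_ze^{\cE(z)}$, where each $z^\ell$ ranges over the rearrangements of $t^\ell$.

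\begin{theorem}\label{thm:types}
If the type of each $t^\ell$ tends to $\nu_\ell$ in $W_2$, then $N^{-1}\E\log Z(\mathbf t)\to\cG(\nu,\beta)$.
\end{theorem}

\subsection{Upper Bound: One Layer at a Time}
Fix step paths $\mathbf q$ and put $S_\ell=\sup_p\{\Psi_\ell(q^{\ell-1},p)+\frac12\int pq^\ell\}$. We may assume these numbers are finite. Keep the layers $0,\dots,\ell$ and couple the last of them to a cascade field (Appendix \ref{app:casc}):
\[
Z^\ell(p)=\sum_\alpha v_\alpha\Av_z\prod_{i\le\ell}\gamma_{\eps_i}(z^i-W^ih^{i-1})\,e^{Y^p(\alpha)\cdot h^\ell-\frac12p_k|h^\ell|^2}.
\]
We show by induction that, for every step path $p$,
\begin{equation}\label{eq:ind}
\limsup\frac1N\E\log Z^\ell(p)\le A_\ell+a_\ell\Psi_\ell(q^{\ell-1},p),\qquad A_\ell=\sum_{i<\ell}a_iS_i.
\end{equation}
The case $\ell=L$, $p\equiv\beta^2$ is the upper bound in Theorem \ref{thm:types}.

\paragraph{Step 1: independent neurons.}
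Moving $t^\ell$ by $\eta\sqrt N$ changes the left side of \eqref{eq:ind} by $O(\eta)$, by \eqref{eq:lip} and Gaussian interpolation. By Lemma \ref{lem:neuron}(b), we may therefore suppose that $\nu_\ell$ has finite support containing all entries of $t^\ell$. Fix $f$, and write $q=q^{\ell-1}$ and $\Phi=\Phi_\ell(\cdot,p,f)$. For positive functions $F_i$, the method of types gives
\[
\Av_{z^\ell}\prod_iF_i(z_i^\ell)\le e^{-N_\ell\nu_\ell(f)+o(N)}\prod_i\int F_ie^fd\nu_\ell.
\]
For $\ell=0$ this proves \eqref{eq:ind}. For $\ell\ge1$, let $\varphi(m,u)$ be $\E\log Z^{\ell-1}(u)$ with the factors $K_1\cdots K_m$ inserted in the sum, where
\[
K_i=\int\gamma_\eps\big(z-(W^\ell h^{\ell-1})_i\big)\,e^{Y_i^p(\alpha)\sigma(z)-\frac12p_k\sigma(z)^2+f(z)}d\nu_\ell(z).
\]
It suffices to prove
\begin{equation}\label{eq:goal}
\limsup N^{-1}\varphi(N_\ell,0)\le A_\ell+a_\ell\Phi(q).
\end{equation}
The induction hypothesis gives $\limsup N^{-1}\varphi(0,u)\le A_\ell-\frac12a_{\ell-1}\int uq$. For fixed breakpoints this holds uniformly over bounded $u$, because $\varphi/N$ is Lipschitz in $u$.

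\paragraph{Step 2: a maximum point.}
Fix $\eta,\eta'>0$ and refine the breakpoints to mesh at most $\eta$. Add the perturbation of Appendix \ref{app:sync}, with parameter $\vartheta$, built from the kernels
\[
R=h^{\ell-1}\cdot h'^{\,\ell-1}/N_{\ell-1},\qquad \tau=\zeta_{\alpha\wedge\alpha'},\qquad p(\tau).
\]
The increments of its covariance from one level of the tree to the next are polynomials in $R$ with non-negative coefficients. So it too is a function of independent marks. Maximize
\[
G=\varphi(m,u,\vartheta)+N_{\ell-1}\Big(\frac12\int uq-\eta u_k\Big)-m(\Phi(q)+\eta')-\Pen(\vartheta)
\]
over $0\le m\le N_\ell$, over $\vartheta$, and over step paths $u\le B$ with these breakpoints. Jensen's inequality gives $|\varphi(m+1,u,\vartheta)-\varphi(m,u,\vartheta)|\le C$, with $C$ independent of $B$. Suppose that $\liminf\max G/N>A_\ell$ along a subsequence. By the induction hypothesis the maximizer has $m\ge1$, and it has $u_k<B$ if $B$ is large. Lowering $m$ by one, or raising $u$ on $[\zeta_j,1)$ and using (C3), we find
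\begin{equation}\label{eq:first}
\E\log\av{K_m}_{m-1}\ge\Phi(q)+\eta',\qquad \E\av{R\,1_{\{\tau\ge\zeta_j\}}}_m\ge\int_{\zeta_j}^1q-2\eta.
\end{equation}
Here $\av\cdot_m$ is the Gibbs measure with $m$ factors.

\paragraph{Step 3: a contradiction.}
For the system with $m-1$ factors, $\vartheta$ is a maximizer up to $O(1)$. By (C1), its log partition function is within $O(1)$ of a function of the root marks, and that function is $C\sqrt N$-Lipschitz on $\Omega$. So Lemma \ref{lem:sync} applies. Let $\tilde q$ be the limiting path of $R$. By (C2), the paths of $\tau$ and $p(\tau)$ are $s\mapsto\zeta_j$ on $[\zeta_j,\zeta_{j+1})$ and $p$. By Lemma \ref{lem:cont} and (C2), the left sides of \eqref{eq:first} tend to $\Phi(\tilde q)$ and $\int_{\zeta_j}^1\tilde q$. (The function $\Phi$ extends continuously to all paths by the bound below.) Therefore
\[
\Phi(\tilde q)\ge\Phi(q)+\eta',\qquad\int_s^1(q-\tilde q)\le(2+r_{\ell-1})\eta\quad\text{for all }s.
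\]
By (C3), the derivative of $\Phi$ along the segment from $q$ to a step approximation of $\tilde q$ has the form $\frac12\int(q-\tilde q)\hat U$. Here $\hat U$ is non-negative and non-decreasing, and $|U|\le C(1+|Y|)$, where $Y$ is the pre-activation field. Let $X$ be the logarithm in the definition of $\Phi$. For small $\delta>0$, Jensen's inequality gives
\[
\delta\,\E\av{Y^2}\le\log\E e^{\delta Y^2+X}-\E X\le C.
\]
Thus $\hat U\le C$, whatever the breakpoints. Writing $\hat U$ as a positive combination of indicators $1_{[s,1)}$ gives $\Phi(\tilde q)-\Phi(q)\le C_1\eta$. This is a contradiction when $\eta'=2C_1\eta$. Hence $\limsup\max G/N\le A_\ell$. Evaluating $G$ at $m=N_\ell$, $u=0$ and letting $\eta\downarrow0$ proves \eqref{eq:goal}.

\subsection{Lower Bound: All Layers at Once}
Fix vectors $t^\ell\in\R^{n_\ell}$. Consider the network of widths $mn_\ell$, with each layer divided into $m$ blocks of size $n_\ell$. Let $Z_m$ be the average of $e^\cE$ over configurations in which every block of layer $\ell$ is a rearrangement of $t^\ell$. Define $\cA_t$ like $\cA_\nu$, with $n_\ell$, $\Psi_{t^\ell}$ and $|\sigma_\ell(t^\ell)|^2/n_\ell$ in place of $a_\ell$, $\Psi_\ell$ and $r_\ell$.

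\begin{lemma}\label{lem:cavity}
Let $D=\lceil M^{5/6}\rceil$. There are paths $q^\ell\le r_\ell$ such that
\[
\sup_{\mathbf p}\cA_t(\mathbf q,\mathbf p)\le I:=\liminf_{M\to\infty}\frac{\E\log Z_{M+D}-\E\log Z_M}D.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a frozen perturbation.} For $\ell<L$, the relevant kernels are the forward and backward overlaps
\[
R^\ell=\frac{h^\ell\cdot h'^{\,\ell}}{mn_\ell},\qquad P^\ell=\frac{b^{\ell+1}\cdot b'^{\,\ell+1}}{(m+1)n_\ell},\qquad\text{where } b^\ell=\frac{z^\ell-W^\ell h^{\ell-1}}\eps .
\]
The kernel $P^\ell$ changes when a neuron is added, so we perturb with a proxy that does not. Call the first $M-D$ blocks \emph{old} and the others \emph{new}. For $M\le m\le M+D$, write the old-by-old corner of $W^\ell$ as $W^\ell_\circ$ plus an independent Gaussian matrix, where $W_\circ^\ell$ has entries of variance $1/((M+D)n_{\ell-1})$. Define $R_\circ^\ell$ and $P^\ell_\circ$ using only the old blocks and $W_\circ$, with denominator $Mn_\ell$. Set $P_\circ=0$ if some $\|W_\circ^\ell\|>C_0$. Give all the $Z_m$ the same perturbation, built from $R_\circ$ and $P_\circ$ with strength $s_M=M^{1/3}$.

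The numbers $\max_\vartheta\{\E\log Z_m(\vartheta)-\Pen(\vartheta)\}$ differ from $\E\log Z_m$ by $O(s_M^2)=o(D)$. Along a subsequence of $M$, one of their increments is therefore at most $I+o(1)$. For that $m$, and for the $\vartheta$ that is optimal at $m$,
\begin{equation}\label{eq:incr}
\E\log Z_{m+1}(\vartheta)-\E\log Z_m(\vartheta)\le I+o(1).
\end{equation}

\emph{Step 2: the cavity fields.} The \emph{bulk} is the perturbed system with $m$ blocks and weight variances $1/((m+1)n_{\ell-1})$, multiplied by $\exp(\frac12\sum_{\ell<L}n_\ell r_\ell P^\ell(z,z))$. From now on $P$ and $\av\cdot$ refer to the bulk. We obtain both systems in \eqref{eq:incr} from it.

To obtain $Z_m$, add to each $W^\ell$ an independent matrix with entries of variance $1/(m(m+1)n_{\ell-1})$, and expand the squares in $\cE$. The linear terms form a Gaussian field $\Xi$ with covariance $\sum_{\ell<L}n_\ell P^\ell R^\ell$. Half its variance is the exponent just inserted in the bulk.

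To obtain $Z_{m+1}$, add one block to each layer. The new rows give pre-activations $X^\ell$ whose coordinates are independent with covariance $\frac m{m+1}R^{\ell-1}$ (and $X^0=0$). The new columns give fields $Y^\ell$ on the new activations, with covariance $P^\ell$. We put $P^L=\beta^2$. The new-by-new corners are $O(m^{-1/2})$.

In both expansions the quadratic terms tend to $-\sum_{\ell<L}n_{\ell+1}r_\ell/2\eps$ in every moment, uniformly over configurations, so they cancel. The logarithms are uniformly integrable, as in Lemma \ref{lem:cont}. So the left side of \eqref{eq:incr} equals
\begin{equation}\label{eq:ass}
\E\log\Big\langle\prod_{\ell=0}^L\Av_{\tilde z}\gamma_{\eps_\ell}(\tilde z-X^\ell)e^{Y^\ell\cdot\tilde h-\frac12P^\ell(z,z)|\tilde h|^2}\Big\rangle-\E\log\av{e^{\Xi-\frac12\Var\Xi}}+\hf n_L\beta^2r_L+o(1),
\end{equation}
where $\tilde z$ rearranges $t^\ell$ and $\tilde h=\sigma_\ell(\tilde z)$.

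\emph{Step 3: the limiting overlaps.} By Jensen's inequality, the expected log partition functions of the bulk and of $Z_m$ differ by $O(1)$, uniformly in $\vartheta$. Given the weights, the former has variance $O(s_M^2)$. Its conditional mean is $C\sqrt M$-Lipschitz on $\Omega$, since $P_\circ$ is $C/\sqrt M$-Lipschitz. So Lemma \ref{lem:sync} gives limiting paths $(\mathbf q,\mathbf p)$ for $(R_\circ,P_\circ)$.

These are also the limits for $(R,P)$. Clearly $R-R_\circ\to0$. On $\Omega$, the old coordinates of $b^\ell$ are within $O(\sqrt D)$ of their proxy in Euclidean norm. A new row of $W^\ell$ enters the bulk only through a factor $e^{-c'b_i^2}$, where $c'=\eps/2+o(1)>0$. Removing this factor increases $\av{b_i^2}$ and makes the measure independent of that row, so $\E\av{b_i^2}\le C$. Hence the new coordinates contribute $O(D)$ to $\E\av{|b^\ell|^2}$, and $P-P_\circ\to0$ in probability.

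We apply Lemma \ref{lem:cont} and (C1) to \eqref{eq:ass}. The first term tends to $\sum n_\ell\Psi_{t^\ell}(q^{\ell-1},p^\ell)$, and $\E\log\av{e^{\Xi-\frac12\Var\Xi}}$ tends to $-\frac12\sum n_\ell\int p^\ell q^\ell$. Thus $\cA_t(\mathbf q,\mathbf p)\le I$.

\emph{Step 4: $\mathbf p$ is a maximizer.} Fix $\ell<L$. Let $\rho_j$ be the overlap of the activations of two replicas in block $j$ of layer $\ell$, in the system with $m+1$ blocks. Without the perturbation the $\rho_j$ are bounded and exchangeable. By Hoeffding's inequality for sampling without replacement, their average over the new blocks deviates from $R_\circ^\ell$ by more than $\eta$ with probability at most $2e^{-c\eta^2D}$.

The perturbation $V$ cannot undo this. It turns the Gibbs probability of a two-replica event $\mathcal B$ into at most $\av{1_{\mathcal B}e^{V+V'}}_0e^{-2\av V_0}$, where $\av\cdot_0$ is unperturbed. Given the weights, $\E e^{V+V'}\le e^{Cs_M^2}$ and $\E|\av V_0|\le Cs_M^2$, while $s_M^2=o(D)$. The new blocks also remain exchangeable after perturbation. So, with $T_\circ=\sum_i(R_\circ^i+P_\circ^i)$ and $\chi$ bounded and continuous,
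\begin{equation}\label{eq:sym}
\E\av{\chi(T_\circ)(\rho_{m+1}-R^\ell_\circ)}_{m+1}\to0.
\end{equation}

Let $T=\sum_i(q^i+p^i)$. Each path is a function of $T$, since all are non-decreasing. Round all paths down to multiples of $1/j$, obtaining step paths $\mathbf q_j,\mathbf p_j$. By (C3), the derivative of $\Psi_{t^\ell}$ in $p$ at $(q_j^{\ell-1},p_j^\ell)$ is $-\frac12\hat q_j$, where $\hat q_j=\hat U/n_\ell$ and $U$ is the mean of $\tilde h$ given the marks. The path $\hat q_j$ is bounded and is constant between breakpoints, so it too is a function of $T$. Lemma \ref{lem:cont} and (C2) turn \eqref{eq:sym} into $\int\chi(T)(\hat q_j-q^\ell)\to0$. Hence $\hat q_j\to q^\ell$ weakly in $L^2$. By concavity, for every step path $p'$,
\[
\Psi_{t^\ell}(q_j^{\ell-1},p')\le\Psi_{t^\ell}(q_j^{\ell-1},p_j^\ell)-\frac12\int(p'-p_j^\ell)\hat q_j .
\]
Letting $j\to\infty$ and summing over $\ell$ gives $\cA_t(\mathbf q,\mathbf p')\le\cA_t(\mathbf q,\mathbf p)\le I$.
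\end{proof}

We now finish the proof of Theorem \ref{thm:types}. Choose finitely supported laws $\nu'_\ell$ within $\eta$ of $\nu_\ell$. Take $n_\ell=\lfloor a_\ell n\rfloor$, and block vectors on these supports whose types tend to $\nu'_\ell$ as $n\to\infty$. Let $M_{j+1}=M_j+\lceil M_j^{5/6}\rceil$. Telescoping Lemma \ref{lem:cavity} gives $\liminf\E\log Z_{M_j}/M_j\ge\sup_{\mathbf p}\cA_t(\mathbf q,\mathbf p)$.

Since $M_{j+1}/M_j\to1$, every layer of the given network splits into $M_j$ blocks and $O(N/n)$ spare neurons, for a suitable $j$. We pass from $Z(\mathbf t)$ to $Z_{M_j}$ in four moves.
\begin{itemize}
\item Replace $\mathbf t$ by copies of the block vectors, with the spare neurons at a fixed atom. For large $n$ this costs $O(\eta N)$, by \eqref{eq:lip}.
\item Keep only the rearrangements within blocks. This costs $O(N\log n/n)$, by the method of types.
\item Delete the spare columns and correct the variance of the weights. This changes $\cE$ by $O(N/\sqrt n)$ on $\Omega$.
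\item Delete the spare rows. By Jensen's inequality their contribution to $\E\log Z$ is at least $-CN/n$.
\end{itemize}
Therefore $\liminf N^{-1}\E\log Z(\mathbf t)\ge n^{-1}\sup_{\mathbf p}\cA_t(\mathbf q,\mathbf p)-C\eta-o_n(1)$. Let $n\to\infty$ and then $\eta\downarrow0$. Uniformly bounded paths are compact in $L^1$, so Lemma \ref{lem:neuron} yields a limit $\mathbf q$ with $\sup_{\mathbf p}\cA_\nu(\mathbf q,\mathbf p)\le\liminf N^{-1}\E\log Z(\mathbf t)$. Rounding $\mathbf q$ down to step paths raises $\cA_\nu$ by at most $o(1)$, uniformly in $\mathbf p$, by Lemma \ref{lem:neuron}(a). This proves Theorem \ref{thm:types}. \qed

\section{Thermodynamics and Large Deviations}\label{sec:thermo}

We now prove Theorem \ref{thm:main}. By Theorem \ref{thm:types} and \eqref{eq:lip}, $\cG$ is finite and is $C(1+\beta)$-Lipschitz in $\nu$ on $W_2$-bounded sets. As a limit of free energies it is convex and even in $\beta\in\R$, and $\cG(\nu,\beta)-\cG(\nu,0)=O(\beta^2)$. By \eqref{eq:P} and Lemma \ref{lem:neuron}(a), it is also concave in $\beta^2$. A kink is incompatible with both properties, so \emph{$\cG$ is differentiable in $\beta$}. Below, $P$ denotes the law of $(x,\xi)$.

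\subsection{Lower Bounds}
Let the $\nu_\ell$ have finite entropies, and put $\mathsf h=\sum a_\ell\Ent(\nu_\ell)$. Let $\mathcal T$ be the set of $z$ whose types are within $\eta_N$ of $\nu$ and whose density under $\bigotimes\nu_\ell^{\otimes N_\ell}$ is $e^{-N(\mathsf h\pm\eta_N)}$. If $\eta_N\to0$ slowly, the law of large numbers shows that $\mathcal T$ has volume $e^{N\mathsf h+o(N)}$. It is invariant under rearrangements, so $\int_{\mathcal T}e^\cE=\int_{\mathcal T}Z(\mathbf t)\,d\mathbf t$. By \eqref{eq:lip} and Theorem \ref{thm:types}, almost surely
\[
\frac1N\log\int_{\mathcal T}e^{\cE}\,dz\to\cP_\eps(\nu,\beta)\qquad\text{for all }\beta\in\R.
\]
This gives $\liminf N^{-1}\log Z^\eps_\beta\ge F_\eps(\beta)$. Since the limit is differentiable and even, the G\"artner--Ellis theorem \cite{DZ}, applied to the law of $z$ restricted to $\mathcal T$, gives
\begin{equation}\label{eq:ldlow}
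\liminf N^{-1}\log P(H^\eps\le NE)\ge\cS_\eps(E')\qquad\text{for all }E'<E.
\end{equation}

\subsection{Upper Bounds}
On $\Omega$, both $|z|$ and $|H^\eps|/\sqrt N$ are at most $C(\sqrt N+|x|+|\xi|)$. Given $K$, we can thus choose $B$ so that the region $|z|^2>BN$ contributes at most $e^{-KN}$ to $Z^\eps_\beta$ and to $P$. The remaining difficulty is that a few neurons may carry a positive fraction of $|z|^2$.

Round $z$ to the grid $\delta\mathbb Z$, which changes $\cE$ by at most $C(1+\beta)\delta N$. In each layer, call the $\lceil\eta N\rceil$ entries of largest modulus \emph{large}. The others are bounded by a constant depending on $B$ and $\eta$. A \emph{cell} prescribes, in each layer, the positions and values of the large entries and the type of the rest. There are $e^{o_\eta(1)N}$ cells. Let $Z_{\rm cell}$ be the sum of $e^\cE$ over the grid points with these data. By concentration and a union bound, almost surely, for each rational $\beta\ge0$ and all large $N$, every cell satisfies
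\[
\log Z_{\rm cell}\le\E\log Z_{\rm cell}+(1+\beta)o_\eta(1)N.
\]

Let $y$ be the vector of large entries in layer $\ell$. We may rotate the corresponding rows of $W^\ell$, and separately the corresponding columns of $W^{\ell+1}$ (or entries of $w$). Hence the law of $Z_{\rm cell}$ depends on $y$ only through $|y|$ and $|\sigma_\ell(y)|$. The pairs $(|y|^2,|\sigma_\ell(y)|^2)/\lceil\eta N\rceil$ that occur, over all $N$, form a bounded set. Choose a finite $\delta^2$-net in it. Each point of the net comes from a finitely supported law on $\delta\mathbb Z$. So, at a further cost $C(1+\beta)\delta N$, we may replace $y$ by a vector with entries in a finite set that does not depend on $N$. The modified cell consists of rearrangements of a single $\mathbf t$ with entries in a fixed finite set.

Take the cell that contributes most to $Z_\beta^\eps$, or to $P(H^\eps\le NE)$. Along a subsequence the types of its $\mathbf t$ converge. Let $\bar\nu$ be their limits convolved with the uniform law on $[-\delta/2,\delta/2]$. The number of rearrangements of $\mathbf t$, times the volume $\delta^{\sum N_\ell}$ of a grid cube, is $\exp(N\sum a_\ell\Ent(\bar\nu_\ell)+o(N))$. By Theorem \ref{thm:types}, for every rational $\beta\ge0$ the cell contributes to $\int e^\cE$ at most
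\[
\exp N\big[\cP_\eps(\bar\nu,\beta)+(1+\beta)(C\delta+o_\eta(1))+o(1)\big].
\]
Here $C$ does not depend on $\delta$ or $\eta$. Let $\eta\downarrow0$, then $\delta\downarrow0$, then $K\to\infty$. This gives $\limsup N^{-1}\log Z^\eps_\beta\le F_\eps(\beta)$ for rational $\beta$, and then for all $\beta$ by convexity. Chernoff's bound on the dominant cell gives
\begin{equation}\label{eq:ldup}
\limsup N^{-1}\log P(H^\eps\le NE)\le\cS_\eps(E')\qquad\text{for all }E'>E.
\end{equation}

\subsection{Removing the Ridge}
On $\Omega$ we have $|H^\eps-H|\le C\sqrt{\eps N}\,|\xi|$. Hence $|\log Z_\beta^\eps-\log Z_\beta|\le C(\beta\sqrt\eps+\beta^2\eps)N$. This proves (i); convergence in mean follows since the normalized logarithms are bounded in $L^2$. Given $\eta$ and $K$, for all small $\eps$ the same bound gives
\[
P\big(H^\eps\le N(E-\eta)\big)-e^{-KN}\le P_x(H\le NE)\le2P\big(H^\eps\le N(E+\eta)\big).
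\]
With \eqref{eq:ldlow} and \eqref{eq:ldup}, this places all limit points of $N^{-1}\log P_x(H\le NE)$ between $\limsup_\eps\cS_\eps(E-2\eta)$ and $\cS(E+2\eta)$. In particular $\limsup_\eps\cS_\eps(E)\le\cS(E+4\eta)$. Part (ii) follows. \qed

\section{Deep Networks With Shaped Activation}\label{sec:shaped}

Now let all widths equal $N$, and let $\sigma(z)=\sqrt L\,\phi(z/\sqrt L)$, where $\phi$ is Lipschitz and
\[
|\phi(z)|\le|z|,\qquad\phi(z)=z+\psi z^3/3+O(|z|^5),\qquad\psi<0.
\]
Examples are $\tanh$ ($\psi=-1$) and $\sin$ ($\psi=-1/2$). The cubic truncation written in \cite{WH} has to be understood in this way, since for an exact cubic $Z_\beta$ is infinite. All limits in this section are in probability, with $N\to\infty$ first and then $L\to\infty$.

\begin{theorem}\label{thm:shaped}
Let $\mathcal X=\{x:H(x)\le-\kappa N/\sqrt{|\psi|L}\}$. If $0<\kappa<\pi/2$, then
\[
-\frac LN\log P_x(\mathcal X)\to I(\kappa):=\frac{\kappa^2}{2|\psi|\cos^2\kappa}+2\kappa\tan\kappa-\kappa^2,
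\]
and for $\kappa\ge\pi/2$ the limit is $+\infty$. Let $0<\kappa<\pi/2$ and draw $x,x'$ independently from $P_x(\cdot\mid\mathcal X)$. For each $t\in[0,1]$, the cosine of the angle between $h^{\lfloor tL\rfloor}(x)$ and $h^{\lfloor tL\rfloor}(x')$ tends to $u(t)/(1+u(t))$, where, with $s=\kappa(1-t)$,
\[
u(t)=\Big(\frac\kappa{|\psi|\cos^2\kappa}+2\tan\kappa\Big)\mathsf b(t),\qquad\mathsf b(t)=(1+s\tan s)\tan\kappa-(1+\kappa\tan\kappa)\tan s.
\]
\end{theorem}

Put $n=N/L$. We compare with the linear network that has the same weights:
\[
J_\ell=W^\ell\cdots W^1,\quad y^\ell=J_\ell x,\quad\rho_\ell=\frac{|y^\ell|^2}N,\quad A=\frac1L\sum_{\ell=1}^L\rho_\ell,\quad Y=-\frac{\sqrt L}N\,w\cdot y^L.
\]

\subsection{Reduction to a Linear Network}
\begin{lemma}\label{lem:lin}
For each $K$ there is $B$ with the following property. For every $\eta>0$ and all large $L$, with probability tending to one as $N\to\infty$, all inputs outside a set of $P_x$-measure $e^{-Kn}$ satisfy
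\[
|Y|,A\le B,\qquad\Big|\frac{\sqrt L}NH+\frac Y{\sqrt{1+2|\psi|A}}\Big|\le\eta,\qquad\max_\ell|h^\ell-G_\ell y^\ell|^2\le\eta N,
\]
for some scalars $G_\ell=G_\ell(x)\in[1/B,1]$.
\end{lemma}

\begin{proof}
By Markov's inequality it suffices to bound the probability of failure over the weights, for a fixed $x$ with $|x|^2\le2N$ and with $K$ increased slightly. The other inputs have measure at most $e^{-cN}$.

Let $r_\ell=|h^\ell|^2/N$. Given the earlier layers, $r_\ell/r_{\ell-1}$ and $\rho_\ell/\rho_{\ell-1}$ are each at most an average of $N$ squared standard Gaussians. Since $(1+a)^n\le e^{na}$, their $n$-th moments are at most $e^{CN/L^2}$. So $r_\ell^ne^{-C\ell N/L^2}$ is a supermartingale, and likewise for $\rho_\ell$. Except with probability $2e^{-Kn}$, all $r_\ell$ and $\rho_\ell$ are therefore at most $B_0=2e^{K+C}$. Stop the process if this fails.

For $z\sim\mathcal N(0,r)$ with $r\le B_0$, write $\sigma(z)=g(r)z+\omega(z)$ with $\E z\omega(z)=0$. Then
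\[
g(r)=1+\psi r/L+O(L^{-2}),\qquad|g|\le1,\qquad|\omega(z)|\le\min\{2|z|,\ C_{B_0}(|z|+|z|^3)/L\}.
\]
Put $G_\ell=\prod_{j<\ell}g(r_j)$ and $d_\ell=|h^\ell-G_\ell y^\ell|^2/N$, so that $d_0=0$. Given the earlier layers, $d_\ell$ is an average of $N$ iid copies of $(gv+\omega(z))^2$. Here $(v,z)$ is a centered Gaussian pair with variances $d_{\ell-1}$ and $r_{\ell-1}$, and so $\E v\omega(z)=0$. Fix $\delta>0$ and let
\[
X=\frac{(gv+\omega(z))^2-d_{\ell-1}}{d_{\ell-1}+\delta}.
\]
Then $\E X\le\E\omega^2/\delta=O(L^{-2})$, and $\E X^2e^{|X|/L}$ is at most an absolute constant once $L$ is large. Hence $\E e^{X/L}\le1+C/L^2$ with $C$ absolute. As before, $(d_\ell+\delta)^ne^{-C\ell N/L^2}$ is a supermartingale, so $\max d_\ell\le\delta e^{K+C}$ except with probability $e^{-Kn}$. This bound is as small as we like.

The $G_\ell$ are bounded below in terms of $B_0$. Moreover
\[
G_\ell^{-2}-G_{\ell-1}^{-2}=\frac{2|\psi|}LG_{\ell-1}^{-2}r_{\ell-1}+O(L^{-2})=\frac{2|\psi|}L\big(\rho_{\ell-1}+O(\sqrt{d_{\ell-1}})\big)+O(L^{-2}).
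\]
Summing shows that $G_L^{-2}$ is close to $1+2|\psi|A$. Finally, given the hidden layers, $Y$ and $\sqrt LH/N+G_LY$ are centered Gaussians with variances $\rho_L/n$ and $d_L/n$. Their tail bounds finish the proof.
\end{proof}

\subsection{Random Matrix Analysis}
Fix $\kappa\in(0,\pi/2)$. Put $c(t)=\cos^2\kappa/\cos^2(\kappa(1-t))$, $\bar c=c(1)=\cos^2\kappa$ and $\lambda=2\kappa^2/\bar c$. Let $P_\theta$ be the Gaussian measure proportional to $e^{n(\theta Y-\lambda A/2)}P_x$, and let
\[
\upsilon(t)=\frac{\bar c\,\mathsf b(t)}{\kappa(1+\kappa\tan\kappa)}.
\]

\begin{lemma}\label{lem:rmt}
We have $n^{-1}\log\E_xe^{n(\theta Y-\lambda A/2)}\to\frac12\theta^2\bar c-2\kappa\tan\kappa+\kappa^2$. Under $P_\theta\otimes P_{\theta'}$, with $\ell=\lfloor tL\rfloor$,
\[
Y\to\theta\bar c,\qquad\frac{\lambda A}2\to\kappa\tan\kappa\Big(1+\frac{\theta^2\bar c}{2(1+\kappa\tan\kappa)}\Big),\qquad\rho_\ell\to c(t)(1+\theta^2\upsilon(t)),\qquad\frac{y^\ell\cdot y'^{\,\ell}}N\to\theta\theta'c(t)\upsilon(t).
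\]
For large $L$, with probability tending to one over the weights, a deviation of size $\eta$ from these values has probability at most $e^{-c_\eta n}$, uniformly over bounded $\theta,\theta'$.
\end{lemma}

\begin{proof}
Let $\lambda_0=0$ and $\lambda_j=\lambda/L^2$ for $1\le j\le L$. The measure $P_\theta$ has covariance $\Pi=(I+\sum\lambda_jJ_j^TJ_j)^{-1}$ and mean $-\theta L^{-1/2}\Pi J_L^Tw$. Put $C_\ell=J_\ell\Pi J_\ell^T$ and $c_\ell=N^{-1}\tr C_\ell$. For fixed $L$ these traces concentrate, by the Gaussian Poincar\'e inequality.

Write $W=W^\ell$ and $\Theta=\sum_{j\ge\ell}\lambda_j(W^j\cdots W^{\ell+1})^T(W^j\cdots W^{\ell+1})$. Then $C_\ell=WC_{\ell-1}W^T$, and $dC_{\ell-1}=-C_{\ell-1}(dW^T\Theta W+W^T\Theta\,dW)C_{\ell-1}$. Gaussian integration by parts in $W$ gives
\[
\E\tr C_\ell=\E\tr C_{\ell-1}-N^{-1}\E[\tr C_{\ell-1}\tr(\Theta C_\ell)]+O(1).
\]
So every limit point as $N\to\infty$ satisfies
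\begin{equation}\label{eq:rec}
c_\ell=c_{\ell-1}\Big(1-\sum_{j\ge\ell}\lambda_jc_j\Big),\qquad0\le\ell\le L,\qquad c_{-1}=1.
\end{equation}
The case $\ell=0$ is the trace of $\Pi\Pi^{-1}=I$. As $c_0>0$, all $c_\ell$ lie in $(0,1]$. Solving backwards, $c_{-1}$ is a strictly increasing function of $c_L$. So the solution is unique, and it is smooth in $\lambda_L$.

The squared norm of the mean of $y^\ell$, divided by $N$, is a quadratic form in $w$. Up to $o(1)$ it equals $-\theta^2L^{-1}\partial c_\ell/\partial\lambda_L$. Since $c_\ell$ is convex in $\lambda_L$, this derivative converges as $N\to\infty$. Write the limit as $\theta^2c_\ell\upsilon_\ell$, with $\upsilon_\ell\ge0$. Differentiating \eqref{eq:rec} gives
\[
\upsilon_\ell-\upsilon_{\ell-1}=\frac{c_L/L-\sum_{j\ge\ell}\lambda_jc_j\upsilon_j}{1-\sum_{j\ge\ell}\lambda_jc_j},\qquad\upsilon_{-1}=0.
\]
Both sequences are bounded and have increments $O(1/L)$. Their limit points as $L\to\infty$ solve
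\[
(\log c)'=-\lambda\int_t^1c,\quad c(0)=1,\qquad\quad\upsilon'=c(1)-\lambda\int_t^1c\upsilon,\quad\upsilon(0)=0.
\]
The first problem has a unique solution by the same monotonicity, and the second by the maximum principle. Substitution shows that the solutions are the functions $c(t)$ and $\upsilon(t)$ above. They satisfy
\[
\lambda\int_0^1c=2\kappa\tan\kappa,\qquad\lambda\int_0^1c\upsilon=\bar c-\upsilon'(0)=\frac{\bar c\,\kappa\tan\kappa}{1+\kappa\tan\kappa}.
\]
This gives all the stated means. The logarithm of the normalization, divided by $n$, is $\frac12\theta^2c_L+\frac1{2n}\log\det\Pi+o(1)$. The $\lambda$-derivative of the second term tends to $-\frac12\int c$. Integrating from $\lambda=0$ gives $-2\kappa\tan\kappa+\kappa^2$.

Lastly, $\|J_\ell\|^2\to(\ell+1)^{\ell+1}/\ell^\ell\le3(\ell+1)$ as $N\to\infty$. This number is the edge of the Fuss--Catalan law \cite{BBCC}, and there are no outliers by strong convergence \cite{Sch}. Since $\Pi\le I$, the quantities $\sqrt A$, $\sqrt{\rho_\ell}$ and $|y^\ell+y'^{\,\ell}|/\sqrt N$ are $C/\sqrt n$-Lipschitz functions of a standard Gaussian vector. Also $Y$ is Gaussian with variance at most $C/n$. Gaussian concentration gives the deviation bound.
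\end{proof}

\subsection{Entropy and Replica Symmetry}
We prove Theorem \ref{thm:shaped}. Put $e_*=\kappa/\sqrt{|\psi|}$ and $\mathcal D=(Y^2-e_*^2)/2\bar c-\lambda A/2$. The condition $Y\ge e_*\sqrt{1+2|\psi|A}$, which approximates $\mathcal X$ by Lemma \ref{lem:lin}, says exactly that $Y\ge0$ and $\mathcal D\ge0$. By Lemma \ref{lem:rmt},
\begin{equation}\label{eq:dens}
\frac{dP_x}{dP_\theta}=\exp n\Big[-I(\kappa)+\frac{(Y-\theta\bar c)^2}{2\bar c}-\mathcal D+o(1)\Big].
\end{equation}
Under $P_\theta$, the variable $\mathcal D$ concentrates at
\[
\Delta(\theta)=\frac{\theta^2\bar c}{2(1+\kappa\tan\kappa)}-\frac{e_*^2}{2\bar c}-\kappa\tan\kappa.
\]
This function increases on $\theta\ge0$ and has a single zero $\theta_*$. Apply Lemma \ref{lem:lin} with $K>I(\kappa)+1$, so that its exceptional set is negligible.

For $\theta$ slightly above $\theta_*$, typical points of $P_\theta$ satisfy $\mathcal D\ge0$ with a margin. Then \eqref{eq:dens} gives $P_x(\mathcal X)\ge e^{-n(I(\kappa)+o(1))}$.

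Conversely, for any $\eta>0$, the non-exceptional part of $\mathcal X$ lies in $\{0\le Y\le B,\ \mathcal D\ge-\eta\}$ once $L$ is large. Cover this set by finitely many slabs $|Y-\theta\bar c|\le\eta$. By \eqref{eq:dens}, its part in each slab has measure at most
\[
e^{-n(I(\kappa)-C\eta)}\int e^{-n\mathcal D}1_{\{\mathcal D\ge-\eta\}}\,dP_\theta.
\]
The integral is at most $e^{n\eta}$, which proves the entropy formula. The case $\kappa\ge\pi/2$ follows by monotonicity.

If $|\theta-\theta_*|\ge\eta_0$, then $\Delta(\theta)$ is bounded away from zero. The integral is then at most $e^{-c'n}$, with $c'>0$ independent of small $\eta$. So conditionally on $\mathcal X$, only slabs with $\theta$ near $\theta_*$ matter. On a pair of such slabs, the conditional law of $(x,x')$ has density at most $e^{C\eta n}$ with respect to $P_\theta\otimes P_{\theta'}$. Taking $\eta$ small, the deviation bound of Lemma \ref{lem:rmt} transfers to it. The cosine between $y^\ell$ and $y'^{\,\ell}$ therefore tends to $\theta_*^2\upsilon/(1+\theta_*^2\upsilon)$. The equation $\Delta(\theta_*)=0$ gives $\theta_*^2\upsilon=u$. Lemma \ref{lem:lin} transfers the conclusion to $h^\ell$. \qed

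\section{Conclusion}

The replica action of \cite{WH} does compute the thermodynamics of a random MLP, once the law of each layer is added as an order parameter and the extrema are taken in the order \eqref{eq:P}. For deep shaped networks with $\psi<0$ the problem is exactly solvable and replica symmetric.

Some questions remain. We have not shown that the ridge can be set to zero inside the formula. At finite depth we have not identified the overlap distribution of the unperturbed Gibbs measure, nor decided for which activations the optimal paths are constant. Theorem \ref{thm:shaped} concerns inputs conditioned on their output, in the limit $L\to\infty$. It does not assert exact replica symmetry at any finite depth, and it does not cover $\psi>0$.

\appendix
\section{Hierarchical Overlaps}

\subsection{Cascades}\label{app:casc}
Let $(v_\alpha)_{\alpha\in\mathbb N^k}$ be the Ruelle cascade with parameters $\zeta_1,\dots,\zeta_k$, and let $\alpha\wedge\alpha'$ be the depth of the last common ancestor of two leaves. Place an independent copy of $\omega_j$ at each vertex of depth $j$. Write $X(\alpha)$ for $X$ evaluated on the marks from the root to $\alpha$. Thus $Y^q(\alpha)$ has covariance $q_{\alpha\wedge\alpha'}$. Suppose that $X^2$ and $e^X$ are integrable, and let $\av\cdot$ be the measure proportional to $v_\alpha e^{X(\alpha)}$. The following facts are standard; see \cite[Chapter 2]{Pbook} and \cite{PT}.
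\begin{itemize}
\item[(C1)] $\E\log\sum v_\alpha e^{X(\alpha)}=\cR[X]$. The difference $\log\sum v_\alpha e^{X(\alpha)}-X_0$ has $L^2$ norm bounded in terms of $\zeta$ alone.
\item[(C2)] Let $\hat\E$ have density $\prod_{j\ge1}e^{\zeta_j(X_j-X_{j-1})}$. For a vector-valued function $U$ of the marks,
\[
\E\av{U(\alpha)\cdot U(\alpha')1_{\{\alpha\wedge\alpha'=j\}}}=\int_{\zeta_j}^{\zeta_{j+1}}\hat U,\qquad\hat U=\hat\E\big|\hat\E[U\mid\omega_0,\dots,\omega_j]\big|^2\ \text{ on }[\zeta_j,\zeta_{j+1}).
\]
So $\hat U$ is non-negative, non-decreasing and at most $\E\av{|U|^2}$. It is unchanged by refining the breakpoints, or by adding to $X$ a function of further independent marks. Taking $U=1$ shows that the law of $\alpha\wedge\alpha'$ does not depend on $X$.
\item[(C3)] Let $X=\log\E_gK(Y^q+\sqrt{r-q_k}\,g)$, or $X=\log\int e^{Y^q\cdot h-q_k|h|^2/2}d\mu(h)$. By Gaussian integration by parts, the derivative of $\cR[X]$ in the direction $\delta q$ is $-\frac12\int\delta q\,\hat U$, where $U$ is the gradient of $X$ in $Y^q$.
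\end{itemize}

\subsection{Perturbation and Synchronization}\label{app:sync}
Let $\mu_N$ be a random finite measure on a countable set of configurations $\varrho$. Let $R^1,\dots,R^d$ be random positive semidefinite kernels on this set, bounded by a constant that we scale to $1$. Enumerate the kernels $(\sum_aw_aR^a)^m$, with $m\ge1$ and $w$ a rational probability vector. Let $c_j$ be $4^{-j}$ times the $j$-th of them. Given the disorder, take independent centered Gaussian fields $H_j$ with covariances $c_j$. For $s_N=N^{1/3}$ and $\vartheta\in[0,2]^{\mathbb N}$, put
\[
V=\sum_j\Big(s_N\vartheta_jH_j-\hf s_N^2\vartheta_j^2c_j(\varrho,\varrho)\Big),\qquad Z(\vartheta)=\int e^Vd\mu_N,\qquad\Pen(\vartheta)=4s_N^2\sum_j4^{-j}(\vartheta_j-1)^2.
\]
Integration by parts gives $|\partial_j\E\log Z|\le2s_N^24^{-j}$. In particular the perturbation changes $\E\log Z$ by $O(s_N^2)$.

\begin{lemma}\label{lem:sync}
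Suppose that $\sup_\vartheta\E|\log Z-\E\log Z|=o(s_N^2)$, and that $\vartheta=\vartheta^N$ maximizes $\E\log Z-\Pen$ up to $o(s_N^2)$. Along a subsequence, the off-diagonal array $(R^a(\varrho^l,\varrho^{l'}))_{a,\,l\ne l'}$ of replicas converges in law. There are paths $q^1,\dots,q^d$ such that its limit is also the limit of the cascade arrays $(\tilde q^{\,a}_{\alpha^l\wedge\alpha^{l'}})$, for any uniformly bounded step paths $\tilde q^{\,a}\to q^a$ in $L^1$.
\end{lemma}

\begin{proof}
Fix $j$. Comparison with $\vartheta_j=1$ gives $|\vartheta_j-1|\le\frac12+o(1)$. Let $\Theta=s_NH_j-s_N^2\vartheta_jc_j(\varrho,\varrho)-\partial_j\Pen(\vartheta)$. For $0<\delta<\frac14$,
\[
\log\av{e^{\pm\delta\Theta}}\le\log Z(\vartheta\pm\delta e_j)-\log Z(\vartheta)\mp\delta\,\partial_j\Pen(\vartheta)+\delta^2s_N^2 .
\]
By near-maximality and concentration, the positive part of the right side has mean at most $C\delta^2s_N^2+o(s_N^2)$. By Jensen's inequality, $\delta\av{|\Theta|}\le\log2+\max_\pm\log\av{e^{\pm\delta\Theta}}$. Hence $\E\av{|\Theta|}=o(s_N^2)$. Now integrate $\E\av{F\,\Theta(\varrho^1)}$ by parts, where $F$ is a bounded function of the overlaps of $m$ replicas, and compare with $F=1$. This gives
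\[
m\,\E\av{Fc_j(\varrho^1,\varrho^{m+1})}-\E\av F\,\E\av{c_j(\varrho^1,\varrho^2)}-\sum_{l=2}^m\E\av{Fc_j(\varrho^1,\varrho^l)}\to0.
\]
These are the multi-species Ghirlanda--Guerra identities. They do not involve the diagonal entries, which we may raise to $1$. By \cite[Theorems 3 and 4]{Pmulti} and \cite[Theorem 2.13]{Pbook}, an exchangeable positive semidefinite array satisfying them is determined by the joint law of $(R^a(\varrho^1,\varrho^2))_a$. Moreover that law is the image of the uniform law on $[0,1)$ under a tuple of paths $(q^a)_a$. Cascade arrays satisfy the same identities, so they converge to the same limit.
\end{proof}

\subsection{Continuity of Cavity Averages}
Consider a random probability measure $\av\cdot$ with bounded kernels as above. Let $X$ be a finite family of conditionally independent centered Gaussian fields, whose covariances are fixed polynomials in the kernels. \emph{Pad} each field to a deterministic constant variance by adding Gaussian noise $g$, drawn independently for each replica, and call the result $\bar X$. Averaging over $g$ undoes the padding in a normalized exponential $\exp(X\cdot h-\frac12\Var X\,|h|^2)$. This is why the kernels $P^\ell$ need not have a constant diagonal.

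\begin{lemma}\label{lem:cont}
Let $K$, $K'$ and $\chi$ be continuous, with $\chi$ bounded and
\[
e^{-C(1+|x|^2)}\le K(x)\le e^{C(1+|x|)},\qquad|K'(x,x')|\le CK(x)K(x').
\]
Take a sequence of systems whose off-diagonal arrays converge in law and whose padded variances converge. Then
\[
\E\log\av{\E_gK(\bar X)}\qquad\text{and}\qquad\E\,\frac{\av{\chi(R(\varrho^1,\varrho^2))\,\E_gK'(\bar X^1,\bar X^2)}}{\av{\E_gK(\bar X)}^2}
\]
converge, to limits that depend only on the limiting array and variances.
\end{lemma}

\begin{proof}
Replace each Gibbs average by an empirical average over $m$ replicas, each with its own noise. The error is $O(m^{-1/2})$ in $L^2$. Given the kernels, the padded fields at these replicas are jointly Gaussian, with a covariance that depends continuously on the off-diagonal array. So the Gibbs averages converge jointly in law, to a limit determined by the limiting data. The inequalities $\av{\E_g\log K}\le\log\av{\E_gK}\le\av{\E_gK}$ bound the logarithm in $L^2$ and keep the denominator away from zero in probability. The ratio is bounded, so both expectations converge.
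\end{proof}

\end{document}
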